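\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Flips}{\mathcal{F}(\rho,V)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\Rrank}{\mathcal{R}_{\mathrm{rank}}}
\newcommand{\Rzo}{\mathcal{R}_{01}}

\title{Learning from Boundary-Consistent Corruption\\ without Order Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
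\maketitle

\begin{abstract}
Consider a logistic model whose labels are flipped at class-specific rates that fall off with distance from the decision boundary. Menon, van Rooyen and Natarajan showed that one can rank efficiently from such data when the \emph{difference} of the two rates is monotone. How far can this condition be relaxed? We answer this for Gaussian instances in $\Real^d$, weights of norm $W$, total noise at most $2\rho<1$, and a violation of monotonicity of size at most $V$.
First, we identify an integer $m^*$ such that efficient statistical query learners need sample size $\tilde\Omega(d^{m^*})$ to beat random guessing by a constant, although $O(d)$ samples suffice with unlimited computation.
Second, we match this bound, for every value of the parameters, with a reweighted mean classifier.
Third, we prove that $m^*=(\frac14+o(1))T^2$ as $T=W^{-1}\log(1+V/(1-2\rho))$ grows, and that Lipschitz flip rates already attain this growth.
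Thus every positive violation admits arbitrarily large exponents.
\end{abstract}

\section{Boundary-consistent noise: from monotone to arbitrary differences}

Let instances $x\in\Real^d$ be labelled by a generalised linear model with index $z=\ip{v}{x}$, and let a label $y\in\{\pm1\}$ then be flipped with probability $f_y(z)$. The noise is \emph{boundary consistent} if $f_1$ and $f_{-1}$ both peak at the decision boundary and are monotone on either side of it. This describes an annotator who errs most on ambiguous instances, and who may treat the two classes differently.

\citet[Propositions 7--10]{MRN} proved that such noise preserves the order of the class-probabilities, and that the Isotron can then rank consistently and efficiently. They need one further hypothesis, their Condition (c): the difference $f_1-f_{-1}$ is non-increasing. They also give an example where order preservation fails without it. That example shows that one should not rank by the corrupted class-probability, but it does not prevent one from finding $v$ by other means. Three questions thus arise. Do the corrupted labels still determine $v$? If so, can $v$ be found efficiently? And how does the cost depend on the amount by which Condition (c) fails?

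We answer these for logistic regression with Gaussian instances. Let $W$ be the norm of the weights, let $f_1+f_{-1}\le2\rho$, and let $f_1-f_{-1}$ increase by at most $V$ between any two points. The answers involve an integer $m^*=m^*(W,\rho,V)$ and the number
\begin{equation}\label{eq:T}
T=\frac1W\log\Big(1+\frac{V}{1-2\rho}\Big).
\end{equation}
\begin{itemize}[leftmargin=0.25in]
\item Our negative results are that:
\begin{itemize}[leftmargin=0.15in]
\item Lipschitz boundary-consistent noise can cancel so many moments of the labels that $m^*=(\frac14+o(1))T^2$ as $T\to\infty$ (Theorem \ref{thm:value});
\item statistical query (SQ) learners making polynomially many queries need sample size $\tilde\Omega(d^{m^*})$ to gain a constant advantage over guessing, in either ranking or classification (Theorem \ref{thm:sq}).
\end{itemize}
\item Our positive results are that $O(d)$ samples suffice with unlimited computation (Proposition \ref{prop:stat}), and that an efficient SQ learner succeeds with sample size $\tilde O(d^{m^*})$ (Theorem \ref{thm:alg}).
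\end{itemize}
Here $\tilde O$ and $\tilde\Omega$ hide powers of $\log d$, with the other parameters fixed. Dropping Condition (c) altogether corresponds to $V=2\rho$, and raises the exponent of $d$ from $1$ to
\[
\Big(\frac14+o(1)\Big)\cdot\frac1{W^2}\log^2\frac{1}{1-2\rho}.
\]
We also locate the first jump of the exponent exactly (Proposition \ref{prop:first}). For $W=1$ it occurs at $\rho\approx0.34$. If the parameters vary with $d$, the gap between SQ and unrestricted learners becomes superpolynomial (Corollary \ref{cor:super}).

The analysis rests on a description of the corrupted link (Lemmas \ref{lem:link} and \ref{lem:erase}). The noise can replace the signal on $|z|\le T$ by any small odd smooth function that vanishes at $\pm T$, but it cannot reverse the signal beyond $T$. All proofs are in the appendices.

\section{Background and notation}

Throughout, $Z$ is a standard normal variable, $C$ is an absolute constant that may change from line to line, and $\sign(0)=0$.

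\subsection{Classification and ranking under a logistic model}

Fix $W>0$, and put $u(z)=1/(1+e^{-Wz})$ and $W_1=\min(W,1)$. For a unit vector $v\in\Real^d$, the clean distribution $D_v$ has $X\sim N(0,I_d)$ and $\Pr(Y=1\mid X=x)=\eta(x)=u(\ip vx)$.

For a scorer $s\colon\Real^d\to\Real$, let $\Rzo(s;D_v)$ be the misclassification rate of $\sign s$, and let $\Rrank(s;D_v)$ be one minus the area under the ROC curve. Ties count as half an error, so guessing has risk $\frac12$ in both senses. The scorer $\ip v\cdot$ minimises both risks. We write $\reg(s;D_v)$ for the larger of the two excess risks.

Let $H_0,H_1,\dots$ be the Hermite polynomials, orthonormal under the law of $Z$. For unit vectors $v,v'$,
\begin{equation}\label{eq:hermite}
\E[H_j(\ip vX)H_l(\ip{v'}X)]=\ind\{j=l\}\,\ip v{v'}^j.
\end{equation}
We write $\|\cdot\|_p$ for Gaussian $L^p$ norms and $\|\cdot\|$ for the Euclidean norm.

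\subsection{Learning from statistical queries}

An SQ learner \citep{Kearns,FGRVX} with \emph{sample size} $n$ adaptively submits functions $\phi\colon\Real^d\times\{\pm1\}\to[0,1]$. If $\phi$ has mean $p$ under the corrupted distribution, the oracle $\mathrm{VSTAT}(n)$ may return any number within
\[
\max\big(1/n,\sqrt{p(1-p)/n}\big)
\]
of $p$. This is the typical accuracy of an average of $n$ samples. The learner may be randomised, may output any measurable scorer, and must succeed against every valid oracle.

\subsection{Existing work on the limits of learning with noise}

Three lines of work bear on our questions.
\begin{enumerate}[(1),leftmargin=0.25in]
\item \emph{Boundary-consistent noise}. Noise that decays with the margin was studied by \citet{Bylander}, \citet{DuCai} and \citet{Boot}. \citet{MRN} isolated conditions under which it yields a monotone single-index model, to which the Isotron applies \citep{KS,KKKS}.

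\item \emph{Noise without shape constraints}. SQ lower bounds are known for halfspaces with Massart noise, under arbitrary marginals \citep{DK,NT} and Gaussian ones \citep{DKKTZ}. They are also known for Gaussian linear regression with covariate-dependent contamination of the responses \citep{DGKPX}. These models do not require the noise to be monotone in the margin.

\item \emph{Gaussian single-index models}. \citet{DPLB} attach a \emph{generative exponent} $k$ to each link. They prove SQ and low-degree lower bounds of about $d^{k/2}$ samples, and give a matching algorithm. For binary labels, $k$ is the first positive degree at which the link has a non-zero Hermite coefficient.
\end{enumerate}
We show that the shape constraints in (1) leave room for the hardness seen in (2). In the language of (3), we find the largest generative exponent that these constraints allow, and give one estimator that works for all the links they allow.

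\section{A relaxed model of boundary-consistent noise}

We first quantify the failure of Condition (c), and then define the exponent $m^*$.

\subsection{Violating Condition (c) by a bounded amount}

\begin{definition}[Relaxed model]
Let $0\le V\le2\rho<1$. The set $\Flips$ consists of the pairs $f=(f_{-1},f_1)$ of functions $\Real\to[0,1]$ such that:
\begin{enumerate}[(i)]
\item $f_1+f_{-1}\le2\rho$ everywhere;
\item each $f_y$ is non-decreasing on $(-\infty,0]$ and non-increasing on $[0,\infty)$;
\item $\Delta=f_1-f_{-1}$ satisfies $\Delta(z')-\Delta(z)\le V$ whenever $z<z'$.
\end{enumerate}
A sample $(X,\bar Y)$ from $\bar D_{v,f}$ is obtained from $(X,Y)\sim D_v$ by flipping $Y$ with probability $f_Y(\ip vX)$.
\end{definition}

When $V=0$, this is the $\mathrm{BCN}^+$ model of \citet{MRN} with the index as score, which they call the SIN model. When $V=2\rho$, it is their BCN model: by (i) and (ii), $\Delta(z')-\Delta(z)\le f_1(0)+f_{-1}(0)\le2\rho$, so (iii) is vacuous. The learner knows $(W,\rho,V)$, but not $v$ or $f$.

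\subsection{The corrupted link}

Put $h=1-2\rho$, so that $e^{WT}=1+V/h$. The corrupted label satisfies $\E[\bar Y\mid X]=G(\ip vX)$, where
\begin{equation}\label{eq:G}
G=(1-2f_1)\,u-(1-2f_{-1})(1-u).
\end{equation}
Only the odd part $g(z)=(G(z)-G(-z))/2$ distinguishes $v$ from $-v$. It obeys the following bounds.

\begin{lemma}\label{lem:link}
Let $f\in\Flips$, and put $A(z)=1-f_1(z)-f_{-1}(-z)$. On $[0,\infty)$, the function $A$ is non-decreasing and at least $h$, and
\[
A(z)u(z)\big(1-e^{W(T-z)}\big)\le g(z)\le A(z),\qquad
g(z)\ge g_-(z):=h\,u(z)\big(1-e^{W(T-z)}\big).
\]
\end{lemma}

In particular, $g$ is positive beyond $T$.

\subsection{The sample exponent}

Let $c_j(f)=\E[G(Z)H_j(Z)]$.

\begin{definition}[Sample exponent]
For an integer $m\ge1$, a pair $f$ is \emph{$m$-hiding} if $c_j(f)=0$ for all $0\le j\le2m-2$. The \emph{sample exponent} $m^*$ is the supremum of those $m$ for which $\Flips$ contains an $m$-hiding pair.
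\end{definition}

The constant pair $f_{\pm1}\equiv\rho$ is $1$-hiding, so $m^*\ge1$. To measure the signal that cannot be hidden, put
\[
c^{(m)}(f)=(c_1(f),c_3(f),\dots,c_{2m-1}(f)),\qquad
\kappa_m=\inf_{f\in\Flips}\|c^{(m)}(f)\|.
\]
Once $m$ reaches $m^*$, a single linear functional detects this signal, with the correct sign, whatever the noise.

\begin{lemma}\label{lem:dual}
We have $\kappa_m>0$ if and only if $m\ge m^*$. In that case, there is a unit vector $a\in\Real^m$, depending only on $(m,W,\rho,V)$, such that
\[
(\forall f\in\Flips)\quad\ip a{c^{(m)}(f)}\ge\kappa_m.
\]
\end{lemma}

\section{Hiding the index with boundary-consistent noise}

How many moments can the noise cancel? An $m$-hiding link must change sign at least $2m-1$ times, whereas each flip function has a single peak. We now show that these requirements are compatible.

\subsection{Erasing the signal near the boundary}

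As $z$ grows from $0$, clean negatives become rarer. If they are also flipped less often, the two effects can cancel exactly. The flip function that achieves this has slope bounded away from zero on $(0,T)$, so it stays monotone when a small oscillation is added.

\begin{lemma}\label{lem:erase}
Let $\psi\colon[0,T]\to\Real$ be continuously differentiable, with
\[
\psi(0)=\psi(T)=0,\qquad|\psi|\le h/2,\qquad|\psi'|\le hW/4.
\]
Then some $f\in\Flips$ has an odd link $G$ equal to $\psi$ on $[0,T]$ and to $g_-$ on $[T,\infty)$. Both flip functions are $W$-Lipschitz and take values in $[\rho-V/2,\rho]$.
\end{lemma}

\begin{remark}
With $\psi=0$, the corrupted labels are fair coins on $|z|\le T$. If the marginal were supported on the unit ball and $T\ge1$, they would carry no information about $v$ at all. With a Gaussian marginal, the tails keep $v$ identifiable.
\end{remark}

\subsection{The value of the sample exponent}

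One can choose $\psi$ to cancel the moments contributed by the tails. This succeeds up to degree about $T^2/2$, and no noise in $\Flips$ does substantially better.

\begin{theorem}\label{thm:value}
For all $W>0$ and $0\le V\le2\rho<1$,
\[
\big|2\sqrt{m^*}-T\big|\le C\sqrt{\log(T+2)}.
\]
More precisely, with $R=T+2$, there are positive integers $m_0,m_1$ such that:
\begin{enumerate}[(a)]
\item $2\sqrt{m_0}\ge T-C\sqrt{\log R}$, and $\Flips$ contains an $m_0$-hiding pair of $W$-Lipschitz functions with values in $[\rho-V/2,\rho]$;
\item $2\sqrt{m_1}\le T+C\sqrt{\log R}$, and $\kappa_{m_1}\ge hW_1e^{-CR^2}$.
\end{enumerate}
\end{theorem}

The estimate is uniform in all three parameters. For any fixed $V>0$, the exponent is unbounded as the signal weakens ($W\to0$), and also as the noise grows ($\rho\to\frac12$). The point at which it first exceeds $1$ has a closed form.

\begin{proposition}\label{prop:first}
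We have $m^*=1$ if and only if
\[
\frac{V}{2(1-2\rho)+V}<\sqrt{\frac\pi2}\;\E\big[Z\tanh(WZ/2)\big].
\]
\end{proposition}

For $W=1$ and $V=2\rho$, this compares $\rho/(1-\rho)$ with approximately $0.518$, so the threshold is $\rho\approx0.34$. From the threshold on, some noise has $\E[\bar Y]=0$ and $\E[\bar YX]=0$. The population Isotron, started at the zero vector, then never moves.

\subsection{Relation to existing work}

Let $\mu=\Pr(|Z|>T)$ be the mass of the instances whose signal cannot be erased. Theorem \ref{thm:value} says that $m^*=(\frac12+o(1))\log(1/\mu)$. The closest precedent is \citet{DKKTZ}, who obtain complexity $d^{\Theta(\log(1/\mu))}$ for Gaussian Massart halfspaces whose smaller class has mass $\mu$. Our bound holds under monotonicity and Lipschitz constraints on the noise, and has a sharp leading constant. The proof of part (b) uses their idea of squaring a polynomial approximation to an exponential. Part (a) matches moments by a compactly supported correction, as in \citet{DKS}. Its constant comes from a restricted range inequality of the kind studied by \citet{MS}.

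\section{A lower bound for statistical query learners}

We now turn hidden moments into a lower bound on both clean risks.

\subsection{Hiding noise defeats efficient learners}

\begin{theorem}\label{thm:sq}
Let $f$ be $m$-hiding. Consider a learner that makes at most $q$ queries to $\mathrm{VSTAT}(n)$, and put $L=\max(m,\log(20(q+2)))$. Suppose that
\[
n\le\frac18\Big(\frac{d}{36L^2}\Big)^m.
\]
Then there are a unit vector $v$ and a valid oracle for $\bar D_{v,f}$ such that, with probability at least $0.9$, the output $s$ satisfies
\[
\Rrank(s;D_v)\ge\frac12-\frac{6L}{\sqrt d},\qquad
\Rzo(s;D_v)\ge\frac12-\frac{3L}{\sqrt d}.
\]
\end{theorem}

The theorem applies with $m=m^*$, and with $m=m_0$ if the flip functions must be Lipschitz. It holds even if the learner is told $f$.

\begin{remark}
\citet[Proposition 10]{MRN} assume that instances lie in the unit ball. Theorem \ref{thm:sq} remains true if $X$ is conditioned on $\|X\|\le2\sqrt d$ and rescaled, up to an additive $O(e^{-d/2})$ in the risks; see the end of its proof. With the pair from Theorem \ref{thm:value}(a), Condition (c) is then the only hypothesis of their proposition that fails.
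\end{remark}

\subsection{The obstacle is computational}

Exhaustive search needs only linearly many samples in $d$.

\begin{proposition}\label{prop:stat}
Let $m\ge m^*$ and $\varepsilon>0$. There is a learner that, for every $v$ and $f\in\Flips$, uses $d\cdot\mathrm{poly}(m,1/\kappa_m,1+W/\varepsilon)$ samples from $\bar D_{v,f}$ and has regret at most $\varepsilon$ with probability at least $0.9$.
\end{proposition}

By Theorem \ref{thm:value}(b), $T$ affects this bound through a factor $e^{O(T^2)}$. In the SQ bound it appears in the exponent of $d$. This gives a superpolynomial gap.

\begin{corollary}\label{cor:super}
Consider either of the following regimes as $d\to\infty$:
\begin{enumerate}[(a)]
\item $0<V\le2\rho<1$ are fixed, and $W=\log(1+V/h)/\sqrt{\log d}$;
\item $V=2\rho=1-1/d$, and $W=\sqrt{\log d}$.
\end{enumerate}
Then $\mathrm{poly}(d,1/\varepsilon)$ samples suffice for regret $\varepsilon$. However, for each fixed $\delta>0$, every SQ learner with $q,n\le d^{(1/4-\delta)\log d}$ has, on some instance and with probability at least $0.9$, both risks at least $\frac12-O(\log^2d/\sqrt d)$.
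\end{corollary}

In (a) the noise may be an arbitrarily small constant, and the optimal risks are $\frac12-\Theta(1/\sqrt{\log d})$. In (b) the optimal risks tend to zero.

\subsection{Relation to existing work}

The proof of Theorem \ref{thm:sq} follows the average correlation method of \citet{FGRVX}. An $m^*$-hiding pair has generative exponent $2m^*-1$, so the bounds of \citet{DPLB} would give exponent $m^*-\frac12$, for low-degree tests as well as SQ learners. We gain a factor $\sqrt d$ because the leading degree is odd. \citet{DH} found the same effect in tensor PCA. It is specific to statistical queries, and we do not claim that algorithms with direct access to samples must pay this last factor. The leading term $T^2/4$ is the same in both frameworks.

\section{Matching the lower bound with a reweighted mean}

It remains to attain the exponent $m^*$ efficiently, without knowing the flip functions.

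\subsection{Reweighting instances by their norm}

The mean classifier $\sum_i\bar y_ix_i$ is robust to symmetric noise \citep{vRMW}, but its expectation vanishes under $2$-hiding noise. We repair it with signed weights that depend only on $\|x_i\|$.

Fix $m\ge m^*$, and take $a$ from Lemma \ref{lem:dual}. Let $\xi$ be uniform on the unit sphere, put $\mu_i=\E[\xi_1^{2i}]$, and define
\[
\Psi(x)=\sum_{i=1}^m\frac{a_i}{\mu_i}\,\E_\xi\big[H_{2i-1}(\ip\xi x)\,\xi\big].
\]
By rotational symmetry,
\begin{equation}\label{eq:sphere}
\E_\xi\big[\ip\xi x^{2i-1}\xi\big]=\mu_i\|x\|^{2i-2}x.
\end{equation}
Hence $\Psi(x)=\omega(\|x\|^2)\,x$ for a polynomial $\omega$ of degree less than $m$. Up to scaling, the summands are the partial trace statistics of \citet{DPLB}; see also \citet{HSSS}. The coefficients $a$ make their combination point towards $v$ for every $f\in\Flips$.

\subsection{The reweighted mean attains the sample exponent}

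\begin{theorem}\label{thm:alg}
Let $m\ge m^*$ and $f\in\Flips$. Given $n$ samples from $\bar D_{v,f}$, let $\hat v$ be the direction of $\sum_i\bar y_i\Psi(x_i)$, chosen arbitrarily if the sum is zero. Then
\[
\E\,\reg(\ip{\hat v}\cdot;D_v)\le\frac{W}{\kappa_m^2}\cdot\frac{d^m}{n}.
\]
The same bound, multiplied by $C\log^2(2n)$, is achieved with $Cd\log(2n)$ queries to $\mathrm{VSTAT}(n)$.
\end{theorem}

Given $\omega$, the estimator takes $O(n(d+m))$ arithmetic operations. Applying Theorems \ref{thm:sq} and \ref{thm:alg} with $m=m^*$ gives the following.

\begin{corollary}\label{cor:tight}
Fix $(W,\rho,V)$. For SQ learners making $\mathrm{poly}(d)$ queries, sample size $\Omega(d^{m^*}/\log^{2m^*}d)$ is necessary to gain a constant advantage over guessing with probability $\frac12$. Sample size $O(d^{m^*}\log^2d)$ is sufficient for any fixed positive regret.
\end{corollary}

\section{Conclusion}

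Condition (c) was introduced to preserve the order of class-probabilities, and we have shown that it also governs the cost of efficient learning. For Gaussian logistic regression, violating it by $V$ leaves $O(d)$ samples sufficient in principle. The SQ sample complexity, however, becomes $\tilde\Theta(d^{m^*})$, where $m^*$ grows like $T^2/4$. Lipschitz noise forces this growth, and a reweighted mean classifier attains the exponent exactly.

\appendix

\section{Helper results}

We use three standard forms of hypercontractivity \citep[Chapters 9--11]{OD}.
\begin{enumerate}[label=(H\arabic*)]
\item A polynomial $Q$ of degree at most $N$ satisfies $\|Q\|_6\le5^{N/2}\|Q\|_2$.
\item If $t$ is the average of $d$ independent uniform signs and $p\ge2$, then $(\E|t|^p)^{1/p}\le\sqrt{p/d}$.
\item If $\mathcal A$ is a subset of the Boolean cube with density $\alpha$, and $0<r\le1$, then the Fourier coefficients of its indicator satisfy $\sum_Sr^{|S|}\hat{\ind}_{\mathcal A}(S)^2\le\alpha^{2/(1+r)}$.
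\end{enumerate}

\subsection{Risks as correlations}

\begin{lemma}\label{lem:risk}
For a scorer $s$, let $F_s(x)=\E[\sign(s(x)-s(X'))]$ with $X'\sim N(0,I_d)$. Then
\[
\tfrac12-\Rrank(s;D_v)=\E[(2\eta(X)-1)F_s(X)],\qquad
\tfrac12-\Rzo(s;D_v)=\tfrac12\E[(2\eta(X)-1)\sign s(X)].
\]
Further, every unit vector $\hat v$ satisfies $\reg(\ip{\hat v}\cdot;D_v)\le\frac W4\|\hat v-v\|^2$.
\end{lemma}

\begin{proof}
The second identity is immediate. For the first, the classes are equally likely, so their densities with respect to $N(0,I_d)$ are $2\eta$ and $2(1-\eta)$. Let $X,X'$ be independent standard Gaussians, and let $S=\sign(s(X)-s(X'))$. As $S$ is antisymmetric,
\[
\tfrac12-\Rrank(s;D_v)=2\E[\eta(X)(1-\eta(X'))S]=\E[(\eta(X)-\eta(X'))S]=\E[(2\eta(X)-1)S].
\]

For the regret, let $K$ be the set where $\ip v\cdot$ and $\ip{\hat v}\cdot$ have opposite signs. Then
\[
J:=\E\big[|\ip vX|\ind_K(X)\big]=\tfrac12\E\big[\ip vX(\sign\ip vX-\sign\ip{\hat v}X)\big]=\frac{\|\hat v-v\|^2}{2\sqrt{2\pi}}.
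\]
The link $u$ is $W/4$-Lipschitz. The classification regret is therefore $\E[|2\eta(X)-1|\ind_K(X)]\le WJ/2$. The ranking regret is $2\E[|\eta(X)-\eta(X')|\ind_K(X-X')]\le WJ/\sqrt2$, since $X-X'\sim N(0,2I_d)$. Both are at most $\frac W4\|\hat v-v\|^2$.
\end{proof}

\subsection{Weighted polynomials}

Let $\mathcal E_k=\{p(z)e^{-z^2/2}:\deg p\le k\}$, and let $\|\cdot\|_{L^2}$ be the norm for Lebesgue measure on $\Real$. A bounded function has vanishing Hermite coefficients up to degree $k$ exactly when it integrates to zero against all of $\mathcal E_k$.

\begin{lemma}\label{lem:range}
Let $F\in\mathcal E_k$ and $\sigma>0$. Then:
\begin{enumerate}[(a)]
\item $F'$ and $zF$ lie in $\mathcal E_{k+1}$, and each has $L^2$ norm at most $\sqrt{2k+1}\,\|F\|_{L^2}$;
\item $\sup F^2\le\|F\|_{L^2}\|F'\|_{L^2}$;
\item $\int_{|z|\ge\sqrt{2k}+\sigma}F^2\,dz\le2e^{-\sigma^2}\|F\|_{L^2}^2$.
\end{enumerate}
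\end{lemma}

\begin{proof}
The space $\mathcal E_k$ is spanned by the Hermite functions of orders $j\le k$. These are orthogonal eigenfunctions of $-d^2/dz^2+z^2$ with eigenvalues $2j+1$. Integration by parts gives $\|F'\|_{L^2}^2+\|zF\|_{L^2}^2\le(2k+1)\|F\|_{L^2}^2$, which proves (a). Part (b) follows from $F(z)^2=\int_{-\infty}^zFF'-\int_z^\infty FF'$.

For (c), write $F=pe^{-z^2/2}$ and $\|p\|_*^2=\int p^2e^{-z^2}dz$. The orthonormal polynomials $p_j$ for this norm satisfy $p_j'=\sqrt{2j}\,p_{j-1}$. Thus differentiation has norm at most $\sqrt{2k}$ on polynomials of degree at most $k$. Taylor's formula gives $\|p(\cdot+\sigma)\|_*\le e^{\sigma\sqrt{2k}}\|p\|_*$, and so
\[
\int F^2e^{2\sigma z}dz=e^{\sigma^2}\|p(\cdot+\sigma)\|_*^2\le e^{\sigma^2+2\sigma\sqrt{2k}}\|F\|_{L^2}^2.
\]
Dividing by $e^{2\sigma(\sqrt{2k}+\sigma)}$ bounds the right tail by $e^{-\sigma^2}\|F\|_{L^2}^2$. The left tail is symmetric.
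\end{proof}

\begin{lemma}\label{lem:peak}
Let $R\ge2$ and $\sigma=\sqrt{\log(32R^4)}$. There is a polynomial $Q$ of degree at most $N=\lceil(R/2+2\sigma)^2\rceil$ such that
\[
\|Q\|_2\le1,\qquad\E[Q(Z)^2\ind\{|Z|\le R\}]\le\frac1{8R^4},\qquad\E[Q(Z)^2\ind\{|Z|>R\}]\ge\frac12.
\]
\end{lemma}

\begin{proof}
Let $\beta=R/2+\sigma$, and let $Q$ be the truncation to degree $N$ of
\[
e_\beta(z)=e^{\beta z-\beta^2}=e^{-\beta^2/2}\sum_{j\ge0}\frac{\beta^j}{\sqrt{j!}}H_j(z).
\]
The squared coefficients are the probabilities of a Poisson variable with mean $\beta^2$, so $\|Q\|_2\le\|e_\beta\|_2=1$. For $x\ge\lambda$, Chernoff's bound with $e^\theta=\sqrt{x/\lambda}$ gives $\Pr(\mathrm{Poi}(\lambda)\ge x)\le e^{-(\sqrt x-\sqrt\lambda)^2}$. Hence $\|Q-e_\beta\|_2\le e^{-\sigma^2/2}$.

Next, $e_\beta^2$ is the density of $N(2\beta,1)$ with respect to $N(0,1)$, and $2\beta=R+2\sigma$. Thus $\|e_\beta\ind_{[-R,R]}\|_2^2\le e^{-2\sigma^2}$. By the triangle inequality, the norm of $Q$ restricted to $[-R,R]$ is at most $2e^{-\sigma^2/2}=(8R^4)^{-1/2}$. Its norm on the complement is at least $1-(8R^4)^{-1/2}>0.9$.
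\end{proof}

\subsection{Correlation with a hidden direction}

\begin{lemma}\label{lem:corr}
Let $G\colon\Real\to[-1,1]$ have Hermite coefficients $c_j=0$ for $j\le2m-2$. Let $L\ge m\ge1$ and $\tau=(6L/\sqrt d)^m$. For every $F\colon\Real^d\to\Real$ with $\|F\|_2<\infty$, all but a fraction $2e^{-L}$ of the vectors $v\in\{\pm d^{-1/2}\}^d$ satisfy
\[
\big|\E[F(X)G(\ip vX)]\big|\le\tau\|F\|_2.
\]
\end{lemma}

\begin{proof}
If $\tau\ge1$, this is the Cauchy--Schwarz inequality. So assume $d>36L^2$, and put $k=2m-1$; then $k\le2L<d$. Suppose that the set $\mathcal A$ of those $v$ with $\E[F(X)G(\ip vX)]>\tau\|F\|_2$ has density $\alpha\ge e^{-L}$. Averaging over $\mathcal A$, and using Cauchy--Schwarz and \eqref{eq:hermite}, we get
\[
\tau^2<\big\|\E_{v\in\mathcal A}G(\ip v\cdot)\big\|_2^2=\sum_{j\ge k}c_j^2M_j,\qquad M_j=\E_{v,v'\in\mathcal A}\ip v{v'}^j.
\]
As $\sum c_j^2\le1$, we reach a contradiction if $M_j\le\tau^2$ for all $j\ge k$.

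For $j\ge2m$, we have $M_j\le M_{2m}$. Fix $v$, and apply H\"older's inequality in $v'$ with exponent $L/m$. By (H2),
\[
M_{2m}\le\alpha^{-m/L}(2L/d)^m\le(2eL/d)^m\le\tau^2.
\]

For $j=k$, expand $\ip v{v'}^k=\sum_S\lambda_{|S|}\chi_S(v)\chi_S(v')$ in the characters of the cube. Since $k$ is odd, $\lambda_0=0$. Also $\lambda_l=0$ for $l>k$. For $1\le l\le k$, Parseval's identity and (H2) give
\[
d\lambda_l^2\le\tbinom dl\lambda_l^2\le(2k/d)^k,
\]
so $|\lambda_l|\le(2k)^{k/2}d^{-m}$. By (H3) with $r=k/(2L)$, and since $2/(1+r)\ge2-2r$,
\[
\sum_{|S|\le k}\hat\ind_{\mathcal A}(S)^2\le r^{-k}\alpha^{2-2r}\le\alpha^2(2eL/k)^k.
\]
Therefore
\[
M_k=\alpha^{-2}\sum_S\lambda_{|S|}\hat\ind_{\mathcal A}(S)^2\le(2/k)^{k/2}(2eL)^kd^{-m}\le\sqrt2\,(6L)^{2m-1}d^{-m}\le\tau^2.
\]
Thus $\alpha<e^{-L}$. Applying the same argument to $-F$ completes the proof.
\end{proof}

\section{Proofs of the main results}

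\begin{proof}[Proof of Lemma \ref{lem:link}]
Let $z\ge0$ and $B(z)=1-f_{-1}(z)-f_1(-z)$. Since $u(-z)=1-u(z)$, Equation \eqref{eq:G} gives
\[
g=Au-B(1-u).
\]
By (ii), $A$ and $B$ are non-decreasing. By (i), $A(0)=B(0)\ge h$. In particular $B\ge0$, so $g\le A$. By (iii), $B(z)-A(z)=\Delta(z)-\Delta(-z)\le V$. Using $(1-u)/u=e^{-Wz}$, we obtain
\[
g\ge A(2u-1)-V(1-u)=Au\big(1-(1+V/A)e^{-Wz}\big).
\]
The first lower bound follows from $1+V/A\le e^{WT}$. Since $2u-1\ge0$, we may instead replace $A$ by $h$ in the middle expression, which gives $g\ge g_-$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
The set $\Flips$ is convex and $f\mapsto G$ is affine, so $\mathcal C=\{c^{(m)}(f):f\in\Flips\}$ is convex. It is also compact. Indeed, by Helly's selection theorem on each half-line, any sequence in $\Flips$ has a pointwise convergent subsequence. Conditions (i)--(iii) pass to the limit, and the coefficients converge by dominated convergence. Thus $\kappa_m=0$ if and only if $0\in\mathcal C$.

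If $m<m^*$, an $(m+1)$-hiding pair shows that $0\in\mathcal C$. Conversely, suppose $c^{(m)}(f)=0$, and put $\tilde f_y(z)=f_{-y}(-z)$. This pair satisfies (i) and (ii). Its difference is $-\Delta(-z)$, so it satisfies (iii). By \eqref{eq:G}, its link is $-G(-z)$. Hence $(f+\tilde f)/2$ lies in $\Flips$ and has link $g$. The function $g$ has the same odd coefficients as $G$ and no even ones. The averaged pair is thus $(m+1)$-hiding, and $m<m^*$.

Finally, if $\kappa_m>0$, let $c^0$ be the point of $\mathcal C$ closest to the origin. By convexity, $\ip{c^0}{c-c^0}\ge0$ for all $c\in\mathcal C$. We may therefore take $a=c^0/\kappa_m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:erase}]
For $z\ge0$, define
\[
B(z)=\begin{cases}he^{Wz}-\psi(z)(1+e^{Wz})&\text{if }z\le T,\\ h+V&\text{if }z\ge T.\end{cases}
\]
This is continuous, since $\psi(T)=0$ and $he^{WT}=h+V$. Also $B(0)=h$. On $(0,T)$,
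\[
B'(z)=We^{Wz}(h-\psi(z))-\psi'(z)(1+e^{Wz}).
\]
The first term lies between $\frac12Whe^{Wz}$ and $\frac32Whe^{Wz}$. The second has absolute value at most $\frac12Whe^{Wz}$. Hence $0\le B'\le2W(h+V)\le2W$.

Put $f_{-1}(z)=\rho$ for $z\le0$ and $f_{-1}(z)=(1-B(z))/2$ for $z\ge0$, and put $f_1(z)=f_{-1}(-z)$. These functions are $W$-Lipschitz and satisfy (ii). They take values in $[\rho-V/2,\rho]$, which gives (i) and (iii). Since $f_1(z)=f_{-1}(-z)$, the link $G$ is odd. For $z\ge0$, Equation \eqref{eq:G} reads $G=hu-B(1-u)$. This equals $\psi$ on $[0,T]$ and $g_-$ on $[T,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
Given (a) and (b), the definition of $m^*$ and Lemma \ref{lem:dual} yield $m_0\le m^*\le m_1$, and the main estimate follows.

\medskip\noindent\emph{Part (a).} Let $\sigma=\sqrt{2\log(48R^3)}$. If $T-1-\sigma<2$, take $m_0=1$ and $f_{\pm1}\equiv\rho$. Otherwise, let $m_0$ be the largest integer with $2\sqrt{m_0}\le T-1-\sigma$. In either case $2\sqrt{m_0}\ge T-2-\sigma$, as required. It remains to construct the pair in the second case. Put $k=2m_0-2$, so that
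\begin{equation}\label{eq:k}
\sqrt{2(k+2)}+\sigma\le T-1.
\end{equation}

We first bound the moments contributed by the tails. Let $r$ be the odd function that vanishes on $[0,T]$ and equals $g_-$ on $[T,\infty)$. For $|z|\ge T$, we have $|r(z)|\le h\min(1,W|z|)\le hW_1|z|$, because $T\ge1$. Let $F\in\mathcal E_k$. By Lemma \ref{lem:range}(a), $z^2F\in\mathcal E_{k+2}$ and $\|z^2F\|_{L^2}\le T^2\|F\|_{L^2}$. Cauchy--Schwarz, Lemma \ref{lem:range}(c) and \eqref{eq:k} give
\begin{equation}\label{eq:tail}
\Big|\int rF\Big|\le hW_1\Big(\int_{|z|\ge T}z^{-2}\Big)^{1/2}\Big(\int_{|z|\ge T}(z^2F)^2\Big)^{1/2}\le2hW_1T^{3/2}e^{-\sigma^2/2}\|F\|_{L^2}.
\end{equation}

We now cancel these moments inside $[-T,T]$. Let $\chi\colon\Real\to[0,1]$ be even and continuously differentiable, equal to $1$ on $|z|\le T-1$ and to $0$ on $|z|\ge T$, with $|\chi'|\le2$. By Lemma \ref{lem:range}(c), every $F\in\mathcal E_k$ satisfies
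\[
\int\chi F^2\ge(1-2e^{-\sigma^2})\|F\|_{L^2}^2\ge\tfrac12\|F\|_{L^2}^2.
\]
So the weight $\chi$ defines an inner product on the odd functions in $\mathcal E_k$. There is therefore an odd $F_0\in\mathcal E_k$ such that
\begin{equation}\label{eq:cancel}
\int\chi F_0F=-\int rF
\end{equation}
for all odd $F\in\mathcal E_k$. For even $F$, both sides of \eqref{eq:cancel} vanish.

Taking $F=F_0$ in \eqref{eq:cancel} and using \eqref{eq:tail} gives $\|F_0\|_{L^2}\le4hW_1T^{3/2}e^{-\sigma^2/2}$. Parts (a) and (b) of Lemma \ref{lem:range} give
\[
\sup|F_0|\le T^{1/2}\|F_0\|_{L^2},\qquad\sup|F_0'|\le T^{3/2}\|F_0\|_{L^2}.
\]
Hence $\psi=\chi F_0$ satisfies
\[
\max(|\psi|,|\psi'|)\le3T^{3/2}\|F_0\|_{L^2}\le12hW_1T^3e^{-\sigma^2/2}\le hW_1/4.
\]
It is odd and vanishes on $|z|\ge T$. Lemma \ref{lem:erase} thus provides a pair of the required form with link $G=\psi+r$. By \eqref{eq:cancel}, $c_j(f)=0$ for all $j\le k$, so this pair is $m_0$-hiding.

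\medskip\noindent\emph{Part (b).} Let $f\in\Flips$. For $z\ge T+1$, we have $u(z)\ge\frac12$ and $1-e^{W(T-z)}\ge1-e^{-W}\ge W_1/2$. So by Lemma \ref{lem:link},
\begin{equation}\label{eq:outside}
g(z)\ge A(z)W_1/4\qquad(z\ge T+1).
\end{equation}
We claim that there are an odd polynomial $P$ of degree at most $3$, with $\|P\|_6\le CR^2$, and a number $b\ge hW_1$ such that
\begin{equation}\label{eq:cert}
Pg\ge-R^4b\ \text{ on }|z|\le R,\qquad Pg\ge b/2\ \text{ on }|z|>R.
\end{equation}
As $Pg$ is even, it suffices to consider $z\ge0$. There are two cases.
\begin{itemize}
\item If $WR\le1$, take $P(z)=z$ and $b=hW=hW_1$. We have $g\ge g_-\ge-h(e^{WT}-1)\ge-2hWT$. Hence $Pg\ge-2R^2b\ge-R^4b$ on $[0,R]$.

\item If $WR>1$, take $P(z)=z(z^2-(T+1)^2)$ and $b=A(T+1)W_1$. On $[0,T+1]$, we have $-R^3\le P\le0$ and $g\le A(T+1)$. Since $W_1\ge1/R$, this gives $Pg\ge-R^4b$. On $[T+1,R]$, both $P$ and $g$ are non-negative.
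\end{itemize}
In both cases $P\ge2$ on $z>R$, so \eqref{eq:outside} and the monotonicity of $A$ give the second inequality in \eqref{eq:cert}.

Take $Q$ and $N$ from Lemma \ref{lem:peak}. By \eqref{eq:cert},
\[
\E[P(Z)Q(Z)^2g(Z)]\ge\frac b2\cdot\frac12-R^4b\cdot\frac1{8R^4}\ge\frac{hW_1}8.
\]
Put $m_1=N+2$, so that $PQ^2$ has degree at most $2m_1-1$. As $g$ is the odd part of $G$, the left side is at most $\|c^{(m_1)}(f)\|\,\|PQ^2\|_2$. By H\"older's inequality and (H1),
\[
\|PQ^2\|_2\le\|P\|_6\|Q\|_6^2\le CR^25^N.
\]
Since $N\le CR^2$, we conclude that $\kappa_{m_1}\ge hW_1e^{-CR^2}$. Finally,
\[
2\sqrt{m_1}\le R+4\sqrt{\log(32R^4)}+2\sqrt3\le T+C\sqrt{\log R}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:first}]
We can write $g_-(z)=(h+V/2)\tanh(Wz/2)-V/2$. By Lemma \ref{lem:link},
\[
c_1(f)=\E\big[|Z|\,g(|Z|)\big]\ge(h+V/2)\,\E[Z\tanh(WZ/2)]-\frac V2\sqrt{\frac2\pi}.
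\]
Equality holds for $f_{-1}(z)=\rho-\frac V2\ind\{z>0\}$ and $f_1(z)=f_{-1}(-z)$, and this pair lies in $\Flips$. The values of $c_1$ form an interval, and the constant pair has $c_1>0$. So the interval excludes $0$ exactly when the right side above is positive. Lemma \ref{lem:dual} with $m=1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sq}]
Let $\bar D_0$ be the distribution with $X\sim N(0,I_d)$ and an independent uniform label. Write a query as $\phi(x,y)=\phi_0(x)+y\phi_1(x)$. Let $p_0$ and $p$ be its means under $\bar D_0$ and $\bar D_{v,f}$. Then
\[
p-p_0=\E[\phi_1(X)G(\ip vX)],\qquad\|\phi_1\|_2^2\le\mathrm{Var}_{\bar D_0}(\phi)\le p_0(1-p_0).
\]
The answer $p_0$ is valid whenever
\begin{equation}\label{eq:valid}
(p-p_0)^2\le p_0(1-p_0)/(2n).
\end{equation}
Indeed, $p_0(1-p_0)\le p(1-p)+|p-p_0|$, so \eqref{eq:valid} implies $(p-p_0)^2\le\max(p(1-p),|p-p_0|)/n$. Let the oracle answer $p_0$ whenever this is valid, and $p$ otherwise.

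Fix the learner's random choices, and run it with every query answered by $p_0$. This determines at most $q$ queries and a scorer $s$, none of which depends on $v$. Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. Apply Lemma \ref{lem:corr} to $G$ and the function $\phi_1$ of each query. Apply it also, with $m=1$, to the odd link $2u-1$ and each of $F_s$ and $\sign s$. All these conclusions hold together with probability at least $1-2(q+2)e^{-L}\ge0.9$.

On this event, each query has $(p-p_0)^2\le p_0(1-p_0)/(8n)$, by the assumption on $n$. The actual run therefore coincides with the simulated one and outputs $s$. Since $|F_s|\le1$ and $|\sign s|\le1$, Lemma \ref{lem:risk} gives both risk bounds. Averaging over the learner's random choices yields a fixed $v$ for which they hold with probability at least $0.9$.

To justify the remark after the theorem, note that conditioning on $\|X\|\le2\sqrt d$ changes the distribution by at most $e^{-d/2}$ in total variation. Also $8n\le(d/m)^m\le e^{d/2}$. On the same event, the mean $p'$ of each query under the conditioned distribution thus satisfies
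\[
|p'-p_0|\le\sqrt{p_0(1-p_0)/(8n)}+1/(8n).
\]
So either $p'$ satisfies \eqref{eq:valid}, or $|p'-p_0|\le1/n$. In both cases $p_0$ remains valid. The classes remain equally likely by symmetry, and the risks of $s$ change by $O(e^{-d/2})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
Write $\kappa=\kappa_m$ and $c=c^{(m)}(f)$, so that $\kappa\le\|c\|\le1$. Let $\delta=\min(\kappa/(8m),\varepsilon/(2W))$. For a unit vector $\xi$, Equation \eqref{eq:hermite} gives
\[
c(\xi):=\big(\E[\bar YH_{2i-1}(\ip\xi X)]\big)_{i\le m}=\big(c_{2i-1}(f)\ip\xi v^{2i-1}\big)_{i\le m}.
\]
Let $\mathcal N$ be a $\sqrt{\delta/m}$-net of the sphere with at most $(3\sqrt{m/\delta})^d$ points. Each variable $\bar YH_{2i-1}(\ip\xi X)$ has variance at most $1$. With $Cm\log(10m|\mathcal N|)/(\kappa\delta)^2$ samples, median-of-means estimates therefore satisfy $\|\hat c(\xi)-c(\xi)\|\le\kappa\delta$ for all $\xi\in\mathcal N$, with probability at least $0.9$. Assume that they do.

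Let $\hat\xi\in\mathcal N$ maximise $\|\hat c(\xi)\|$, and put $t=\ip{\hat\xi}v$. Some $\xi_0\in\mathcal N$ has $\ip{\xi_0}v\ge1-\delta/(2m)$, and hence $\|c(\xi_0)\|\ge(1-\delta)\|c\|$. So
\[
|t|\,\|c\|\ge\|c(\hat\xi)\|\ge(1-\delta)\|c\|-2\kappa\delta\ge(1-3\delta)\|c\|.
\]
Thus $|t|\ge1-3\delta$, and $\|\hat c(\hat\xi)-\sign(t)c\|\le6m\delta+\kappa\delta<\kappa$. By Lemma \ref{lem:dual}, $\ip a{\hat c(\hat\xi)}$ has the sign of $t$. Multiplying $\hat\xi$ by this sign gives a unit vector $\hat v$ with $\|\hat v-v\|^2\le6\delta$. By Lemma \ref{lem:risk}, its regret is at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:super}]
In both regimes, $T=\sqrt{\log d}$ and $hW_1\ge d^{-O(1)}$. Theorem \ref{thm:value} gives $m^*=(\frac14+o(1))\log d$, $m_1=O(\log d)$ and $\kappa_{m_1}\ge d^{-O(1)}$. The first claim is Proposition \ref{prop:stat} with $m=m_1$. For the second, apply Theorem \ref{thm:sq} with $m=m^*$. Here $L=O(\log^2d)$, so $\frac18(d/(36L^2))^{m^*}=d^{(1/4+o(1))\log d}$, which exceeds $n$ for large $d$.
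\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
By \eqref{eq:hermite} and \eqref{eq:sphere},
\[
\E[\bar Y\Psi(X)]=\sum_{i=1}^m\frac{a_i}{\mu_i}\,c_{2i-1}(f)\,\E_\xi\big[\ip\xi v^{2i-1}\xi\big]=\lambda v,\qquad\lambda=\ip a{c^{(m)}(f)}\ge\kappa_m.
\]
Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality, $\mu_i\ge(\E\xi_1^2)^i=d^{-i}$. So \eqref{eq:hermite} also gives
\[
\E\|\Psi(X)\|^2=\sum_{i=1}^m\frac{a_i^2}{\mu_i^2}\,\E\ip\xi{\xi'}^{2i}=\sum_{i=1}^m\frac{a_i^2}{\mu_i}\le d^m.
\]
The average $\hat w=n^{-1}\sum_i\bar y_i\Psi(x_i)$ thus satisfies $\E\|\hat w-\lambda v\|^2\le d^m/n$. Its direction obeys $\|\hat v-v\|\le2\|\hat w-\lambda v\|/\lambda$, and Lemma \ref{lem:risk} gives the first claim.

For the second claim we use a dyadic decomposition, as in \citet{Feldman}. Let $U\ge0$ be a function of $(X,\bar Y)$ with $\E U^2\le1$. Put $I=\lceil\log_2\sqrt n\rceil$, $U_0=U\ind\{U\le1\}$, and $U_i=U\ind\{2^{i-1}<U\le2^i\}$ for $1\le i\le I$. The query $2^{-i}U_i$ has mean at most $2\cdot4^{-i}$. Its answer therefore determines $\E U_i$ to within
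\[
\max\big(2^i/n,\sqrt{2/n}\big)\le2/\sqrt n.
\]
The remainder $\E[U\ind\{U>2^I\}]$ is at most $1/\sqrt n$. So $I+1$ queries estimate $\E U$ to within $C\log(2n)/\sqrt n$.

By symmetry, each coordinate of $\bar Y\Psi(X)$ has second moment at most $d^{m-1}$. Apply the above to the positive and negative parts of each coordinate, divided by $d^{(m-1)/2}$. This yields $\hat w$ with $\|\hat w-\lambda v\|^2\le Cd^m\log^2(2n)/n$, and we conclude as before.
\end{proof}

\end{document}
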